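# The price of an unknown causal split in domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Bühlmann showed that one source environment suffices for domain adaptation (DA) under a linear structural causal model with mean shifts, provided one knows which covariates are descendants of the label. They left open what can be done without this knowledge. We answer the question for Gaussian noise and random Gaussian shifts of the covariates. With $d$ covariates, $n$ samples per environment and shifts at least as large as the noise, the number of source environments needed is $(2+o(1))\,d/\log_2 n$. Above this threshold, a subset search removes almost all of the excess risk caused by the shift. Below it, no method can be guaranteed to remove any fixed fraction of that risk, however strong the shifts are. In particular, a single source needs $4^{d(1+o(1))}$ samples. We also prove that polynomial-time methods cannot reach the threshold if learning with errors is hard. Under its subexponential hardness they need order $d/\log\log n$ environments, while $2d+2$ suffice.

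## 1 Introduction

Domain adaptation (DA) uses labeled data from source environments to predict in a target environment where only covariates are observed. Chen and Bühlmann (2021) studied DA under linear structural causal models (SCMs) whose environments differ by mean shifts. Their analysis shows that the right response to a shift depends on the causal direction. A shift in a cause of the label moves the label, so the prediction should follow it. A shift applied to an effect leaves the label in place, so the prediction should discount it.

For problems with both kinds of covariates, they proposed the estimator DIP$\diamondsuit$. It needs only one source environment, but it takes as input the *split* of the covariates into descendants and non-descendants of the label. Their Section 4.3 leaves the case of an unknown split to future work.

One might expect this input to be dispensable. With infinitely many samples, one randomly shifted source already identifies the optimal target predictor. We show that this argument is misleading at any subexponential sample size, and we determine how many additional environments replace knowledge of the split.

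**Our contributions:** Let $M$ be the number of source environments.

First, we locate a sharp threshold at $M=2d/\log_2 n$. The lower bound applies to the target risk of arbitrary methods, including those that never estimate a graph. The transition is all-or-nothing: just below the threshold, every method is essentially no better on some SCM than ignoring the shift.

Second, we find the exact role of the intervention strength. If shifts are $\tau$ times the noise level, $n$ is replaced by $n\min\{1,\tau^2\}$. Shifts larger than the noise therefore do not lower the threshold.

Third, we prove a computational gap from the standard learning with errors (LWE) assumption. Statistically, the required sample size is exponential in $d/M$. Under subexponential LWE, polynomial-time methods need a sample size that is doubly exponential in $d/M$, throughout the range $d\le n\le 2^{d^c}$.

Section 2 reviews earlier work. Section 3 introduces the model, the estimators and an example. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendices.

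## 2 Related work

**DA under causal models:** Wu et al. (2023) develop the theory of conditionally invariant components. Ha and Chen (2025) and Kostin et al. (2026) give upper and lower bounds when some target labels are available. These works do not quantify the cost of an unknown split without target labels. Goddard and Xiang (2026) still record the general mixed problem as open.

**Learning invariant sets:** Searching over subsets for an invariant regression is due to Peters et al. (2016), and Rojas-Carulla et al. (2018) used it for transfer. A constant number of environments can give identifiability (Fan et al., 2024; Montagna and Locatello, 2026). Rosenfeld et al. (2021) show that one particular method, invariant risk minimization, needs linearly many environments.

The closest statistical lower bounds are those of Goddard et al. (2023), who view the parent set as a message sent over a Gaussian channel. Their bounds concern exact support recovery and treat one environment at a time. We use the same viewpoint, but bound prediction risk using all environments jointly, and obtain a matching constant.

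**Computational limits:** Gu et al. (2025) prove that invariance pursuit is NP-hard, using two environments with adversarially chosen covariances. Zhou et al. (2026) obtain a gap from an assumed black-box sparse recovery primitive. In our result the interventions are random, the number of environments is nearly linear, and the hardness assumption is standard LWE.

**Techniques:** Thresholds given by entropy divided by channel capacity, with all-or-nothing behavior, are known for binary regression (Gamarnik and Zadik, 2017; Reeves et al., 2019). Our environment means turn out to follow the negatively spiked Wishart model (see Bandeira et al., 2020), which Buhai et al. (2024) connected to improper regression. Lemma 6 adapts the near-orthogonality argument behind the Johnson bound and statistical query lower bounds. Using cryptography against improper learning goes back to Kearns and Valiant (1994). Gupte et al. (2024) encode the integer unknowns of a lattice problem by variable selection in a regression. We encode them in the causal split.

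## 3 Preliminaries and problem setup

### 3.1 Domain adaptation problem setup

We observe $n$ labeled samples from each of $M$ source environments and $n$ unlabeled samples from one target environment. We write $\mathcal S$ for the source data.

**Assumption 1.** There is an unknown split $\{1,\dots,d\}=P\sqcup D$ such that, in every environment, the samples are drawn independently from

$$
\begin{aligned}
X_P&=B_PX_P+a_P+\varepsilon_P,\\
Y&=\omega_P^\top X_P+\varepsilon_Y,\\
X_D&=B_{DP}X_P+B_DX_D+bY+a_D+\varepsilon_D.
\end{aligned}
$$

The matrices $I-B_P$ and $I-B_D$ are invertible. The noises $\varepsilon_P,\varepsilon_Y,\varepsilon_D$ are independent centered Gaussians with positive definite covariances $\Sigma_P,\sigma^2,\Sigma_D$. Only the shift $(a_P,a_D)$ varies across environments. It is drawn once per environment, independently, from $\mathcal N(0,\tau^2\operatorname{diag}(\Sigma_P,\Sigma_D))$.

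This is Assumption 3 of Chen and Bühlmann (2021), with Gaussian noise and no intervention on $Y$. The shift law is the unit-free version of the random interventions in their Table 2.

All environments share one covariance matrix $C$ of $(X,Y)$, with covariate block $C_X$. Let $\beta$ be the slope and $\sigma_*^2$ the residual variance of the regression of $Y$ on $X$ within an environment. Let $\omega\in\mathbb R^d$ be $\omega_P$ padded with zeros. The causal predictor $\omega^\top X$ has risk $\sigma^2$, and the best target predictor has risk $\sigma_*^2$. We write $\mathcal M_K$ for the class of all SCMs satisfying Assumption 1 with $\sigma^2\le K\sigma_*^2$.

Let $\tilde R$ denote the target population risk under squared loss. We measure a possibly randomized method $\hat f$ by its *relative excess risk*

$$
\mathcal E(\hat f)=\frac{\mathbb E[\tilde R(\hat f)\mid\mathcal S]-\sigma_*^2}{\tau^2\sigma_*^2}.
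$$

The expectation is over the target shift, the target sample and the randomness of the method.

### 3.2 Oracle and baseline DA methods

Two predictors fix the scale of $\mathcal E$.

- **OLSTar**, the population least squares predictor in the target, has $\mathcal E=0$.
- **NoAdapt**, the predictor $\beta^\top X$, is optimal without shifts and ignores the target data. It has $\mathcal E=1-\sigma_*^2/\sigma^2<1$, by Lemma 5 and Equation (2).

Thus $\mathcal E\to0$ means successful adaptation. On the other hand, $\mathcal E\ge1-\delta$ means that at most a $\delta$ fraction of the excess risk of NoAdapt has been removed.

### 3.3 DA methods that estimate the target intercept

Let $(\bar X^{(m)},\bar Y^{(m)})$ be the sample mean in source $m$, and let $\bar X^{(0)}$ be the target sample mean. Center each source at its own mean and pool the data. For $S\subseteq\{1,\dots,d\}$, let $\hat\omega_S\in\mathbb R^d$ be the zero-padded least squares coefficient of $Y$ on $X_S$ in the pooled data. Write $\hat\beta$ for this coefficient when $S$ is the full set. For $\gamma\in\mathbb R^d$, define

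$$
f_\gamma(X)=\hat\beta^\top(X-\bar X^{(0)})+\gamma^\top\bar X^{(0)},\qquad
\hat F(\gamma)=\frac1M\sum_{m=1}^M\big(\bar Y^{(m)}-\gamma^\top\bar X^{(m)}\big)^2 .
$$

We consider three choices of $\gamma$.

- **SplitOracle** knows the split and takes $\gamma=\hat\omega_P$.
- **SplitSearch** minimizes $\hat F$ over the $2^d$ vectors $\hat\omega_S$.
- **MeanOLS** minimizes $\hat F$ over $\mathbb R^d$. This is two-stage least squares with the environment as instrument, and it runs in polynomial time.

### 3.4 A simple motivating example

Suppose that without shifts $X\sim\mathcal N(0,I_d)$ and $Y=d^{-1/2}\sum_jX_j+\zeta$, with independent standard Gaussian noise $\zeta$. All $2^d$ splits are compatible with this distribution. Under the split $(P,D)$, the mean of each environment satisfies

$$
\mu_Y=d^{-1/2}\sum_{j\in P}\mu_j .
$$

The subset sums of a random $\mu$ are almost surely distinct, so one exact mean reveals $P$. With $n$ samples, however, the equation is seen with only about $\frac12\log_2n$ bits of precision. This suggests that $2d/\log_2 n$ environments are needed.

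The count is not a proof. The law of the covariate means also depends on $P$, strong shifts appear to add precision, and a good predictor need not identify $P$. The next section shows that none of these effects changes the answer.

## 4 Limits of domain adaptation with an unknown split

Define the effective sample size and the threshold by

$$
n_\tau=n\min\{1,\tau^2\},\qquad M^*=\frac{2d}{\log_2n_\tau}.
$$

### 4.1 Target risk guarantees

**Theorem 1.** *Suppose that $M(n-1)\ge2d+2$, and let $\xi\in(0,1)$. There is a universal constant $c$ such that, for every SCM in $\mathcal M_K$, each of the following holds with probability at least $1-\xi$:*

$$
\begin{aligned}
\mathcal E(\mathrm{SplitOracle})&\le\frac{cK}{\xi}\cdot\frac{1+d/M}{n_\tau},\\
\mathcal E(\mathrm{SplitSearch})&\le\frac{cK}{\xi^3}\cdot4^{d/M}\cdot\frac{1+d/M}{n_\tau},\\
\mathcal E(\mathrm{MeanOLS})&\le\frac{cK}{\xi\,n_\tau}\qquad\text{if }M\ge2d+2 .
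\end{aligned}
$$

Appendix B contains the proof. No separation between candidate splits and no eigenvalue condition is required. The first two bounds differ by the factor $4^{d/M}$. We show next that both the exponent and the base of this factor are correct.

### 4.2 A sharp lower bound

From now on $d\to\infty$, and $n$, $M$ and $\tau$ may depend on $d$. We say that a method *fails at level $\lambda$ on $\mathcal M_K$* if

$$
\inf_{\text{SCM}\in\mathcal M_K}\mathbb P\big(\mathcal E(\hat f)\le\lambda\big)\longrightarrow0 .
$$

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Suppose that $n_\tau\to\infty$ and $M\le(1-\epsilon)M^*$.*

*(a) For every $\delta\in(0,1)$, there is $K=K(\epsilon,\delta)$ such that every method fails at level $1-\delta$ on $\mathcal M_K$.*

*(b) For every $K>1$, there is $\lambda=\lambda(\epsilon,K)>0$ such that every method fails at level $\lambda$ on $\mathcal M_K$.*

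*Both statements remain true if the method is given $\tau$, $|P|$ and the exact target covariate distribution.*

The proof is in Appendix C. The hard SCMs are rescaled and slightly perturbed versions of the example in Section 3.4. They are acyclic and well conditioned, with independent noises.

If $M\ge(1+\epsilon)M^*$, then $4^{d/M}\le n_\tau^{1/(1+\epsilon)}$ and $d/M\le\log_2n_\tau$. The two theorems therefore give the following.

**Corollary 3.** *Fix $K>1$ and $\epsilon\in(0,1)$, and let $n_\tau\to\infty$. If $M\ge(1+\epsilon)M^*$, then SplitSearch has $\mathcal E\to0$ in probability, uniformly over $\mathcal M_K$. If $M\le(1-\epsilon)M^*$, no method does.*

For example, take one source and $\tau\ge1$. With a known split, any $n\gg d$ suffices. With an unknown split, the critical sample size is $4^{d(1+o(1))}$. Larger shifts do not help, because they magnify the error in the estimated coefficients as much as they magnify the signal.

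### 4.3 A lower bound for efficient methods

SplitSearch takes exponential time, whereas MeanOLS uses about $\log_2 n$ times more environments than necessary. We show that most of this loss is unavoidable.

In the problem $\mathrm{LWE}(k,r,q)$, the matrix $A$ is uniform on $\{0,\dots,q-1\}^{r\times k}$. The entries of $s\in\mathbb Z^k$ and $e\in\mathbb Z^r$ are independent $\mathcal N(0,k)$ variables rounded to the nearest integer. Given $(A,u)$, one must decide whether $u=As+e\bmod q$ or $u$ is uniform and independent of $A$. The advantage of a test is the difference of its acceptance probabilities in the two cases.

**Assumption 2.** We use one of the following two forms.

- **(Polynomial.)** For every $c\ge1$ and all large $k$, no randomized circuit of size $k^c$ has advantage $1/c$, for any $r$ and prime $q$ that are at most $k^c$.
- **(Subexponential.)** For some $c_0\in(0,1)$ and all large $k$, no randomized circuit of size $2^{k^{c_0}}$ has advantage $1/k$, for any $r$ and prime $q$ that are at most $2^{k^{c_0}}$.

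Both forms are standard and are supported by reductions from worst-case lattice problems (Regev, 2009; Applebaum et al., 2009). We call a DA method *efficient* if it computes its prediction at a test point in time polynomial in $n$ and $d$, reading its inputs to polynomially many bits.

**Theorem 4.** *Fix $\tau>0$ and $\delta\in(0,1)$. There is $K=K(\delta)$ such that every efficient method fails at level $1-\delta$ on $\mathcal M_K$ in each of the following cases.*

*(a) The polynomial assumption holds, $d\le n\le d^{\,c_1}$ and $M\le c_1d/\log_2d$, where $c_1\ge1$ is an arbitrary constant.*

*(b) The subexponential assumption holds, $d\le n\le2^{d^c}$ and $M\le c\,d/\log_2\log_2n$, where $c=c_0/101$.*

The proof is in Appendix D. For polynomial sample sizes, part (a) rules out every constant multiple of $M^*$. Part (b) shows that the number of environments used by MeanOLS is optimal among efficient methods, up to a factor $O(\log\log n)$. Table 1 collects the results.

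| Setting | Sources that suffice | Sources that do not |
|---|---|---|
| Known split | $1$ | – |
| Unknown split | $(2+\epsilon)\,d/\log_2n$ | $(2-\epsilon)\,d/\log_2n$ |
| Unknown split, efficient method | $2d+2$ | $c\,d/\log_2\log_2n$ |

*Table 1: Number of source environments for successful adaptation, for fixed $\tau\ge1$, a large fixed $K$, and $d\ll n\le2^{d^c}$. The last entry assumes subexponential LWE.*

## 5 Discussion

The single-source guarantee of Chen and Bühlmann for mixed problems cannot be extended to an unknown split at subexponential sample sizes. Knowing the split is worth $2d/\log_2n$ labeled environments statistically, and nearly $d$ of them computationally.

The lower bounds carry over to every larger model class, including one that permits interventions on $Y$. They can be avoided under additional structure. Non-Gaussian noise, variance shifts, or a sparse and strongly faithful graph may each reveal the split through statistics other than the means.

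Two computational questions remain. We do not know whether the factor $\log\log n$ can be removed. Also, the SCMs in Theorem 4 contain nearly collinear covariates, unlike those in Theorem 2, and we do not know whether the same bound holds for well-conditioned models.

## Appendix A. Tools for the lower bounds

For $w\in\mathbb R^d$, put $\kappa_w=(1+\|w\|^2)^{1/2}$ and $G_w=\mathcal N(0,(I+ww^\top)^{-1})$. The density of $G_w$ with respect to $G_0=\mathcal N(0,I)$ is

$$
\Lambda_w(x)=\kappa_w\,e^{-(w^\top x)^2/2}\le\kappa_w .
$$

We also use the Chernoff bound $\mathbb P(\chi_k^2\le tk)\le(et)^{k/2}$, valid for all $t>0$.

### A.1 A canonical form

**Lemma 5.** *(i) Every positive definite $C$ and every split arise together from an acyclic SCM with independent noises that satisfies Assumption 1.*

*(ii) Given an SCM, choose $L$ with $LL^\top=C_X$. Define coordinates $(U,\zeta)$ by $X=LU$ and $Y=\beta^\top X+\sigma_*\zeta$, and let $w=L^\top(\beta-\omega)/\sigma_*$. Then $\varepsilon_Y=\sigma_*(w^\top U+\zeta)$ and $\sigma^2=\sigma_*^2\kappa_w^2$. Each environment is generated by*

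$$
x\sim G_w,\qquad (U,\zeta)\mid x\sim\mathcal N\big(\tau(x,-w^\top x),\,I_{d+1}\big).\tag{1}
$$

*Proof.* For (i), order the variables as $X_P,Y,X_D$, and regress each one on its predecessors.

For (ii), substituting into $\varepsilon_Y=Y-\omega^\top X$ gives the first formula. Within an environment $(U,\zeta)$ has identity covariance, which gives the second.

The shift has the law of $\tau$ times the noise vector conditioned on $\varepsilon_Y=0$. Hence the environment mean of $(U,\zeta)$ is $\tau$ times a standard Gaussian vector projected orthogonally to $v=(w,1)/\kappa_w$. The first $d$ coordinates of this projection have covariance $I-ww^\top/\kappa_w^2=(I+ww^\top)^{-1}$. Orthogonality to $v$ determines the last coordinate. ∎

Let $(\tilde X,\tilde Y)$ be a test point from the target, and let $x$ be the target's vector in (1). Put

$$
T=\frac{\beta^\top\tilde X-\hat f(\tilde X)}{\tau\sigma_*}.
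$$

Then $\tilde Y-\hat f(\tilde X)$ equals $\tau\sigma_*(T-w^\top x)$ plus independent centered noise of variance $\sigma_*^2$. Therefore

$$
\mathcal E(\hat f)=\mathbb E\big[(T-w^\top x)^2\mid\mathcal S\big].\tag{2}
$$

For fixed $(L,\beta,\sigma_*)$ and $\mathcal S$, the conditional law of $T$ given $x$ does not depend on $w$.

### A.2 One predictor can serve only a few models

A *guess* is a conditional law of a real variable $T$ given $x\in\mathbb R^d$. Fix a guess and $\delta\in(0,1)$. With $x\sim G_w$, define

$$
\operatorname{err}(w)=\mathbb E(T-w^\top x)^2,\qquad
\operatorname{sc}(w)=\mathbb E\big[\operatorname{clip}(\delta T/4)\,w^\top x\big],
$$

where clip truncates to $[-1,1]$. Let $s_0=\delta^2/32$ and $\mathcal W_\rho=\{w:\rho/2\le\|w\|\le3\rho\}$.

**Lemma 6.** *The following hold, with constants that depend neither on $d$ nor on the guess.*

*(i) For $w,w'\in\mathcal W_\rho$, we have $\|w-w'\|^2\le2(1+18\rho^2)^{3/2}\big(\operatorname{err}(w)+\operatorname{err}(w')\big)$.*

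*(ii) If $\rho^2\ge16/\delta$, $w\in\mathcal W_\rho$ and $\operatorname{err}(w)\le1-\delta$, then $\operatorname{sc}(w)\ge s_0$.*

*(iii) The set $\{w\in\mathcal W_\rho:\operatorname{sc}(w)\ge s_0/4\}$ is covered by $N_0(\rho,\delta)$ balls of radius $R=c_\delta\rho^{1/3}$.*

*(iv) The function $\operatorname{sc}$ has a modulus of continuity on $\mathcal W_\rho$ that depends only on $\rho$.*

*Proof.* Let $\Delta=\kappa_w^2\kappa_{w'}^2-(w^\top w')^2=\det(I+ww^\top+w'w'^\top)$. Multiplying densities gives

$$
\Lambda_w\Lambda_{w'}\,dG_0=\frac{\kappa_w\kappa_{w'}}{\sqrt\Delta}\;d\mathcal N\big(0,(I+ww^\top+w'w'^\top)^{-1}\big).\tag{3}
$$

(i) For every value of $T$,

$$
\Lambda_w(T-w^\top x)^2+\Lambda_{w'}(T-w'^\top x)^2\ge\frac{\Lambda_w\Lambda_{w'}}{\Lambda_w+\Lambda_{w'}}\big((w-w')^\top x\big)^2 .
$$

The denominator is at most $2(1+9\rho^2)^{1/2}$. In (3), the prefactor is at least one and the covariance is at least $(1+18\rho^2)^{-1}I$. Integrating against $G_0$ proves the claim.

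(ii) The variable $t=w^\top x$ is centered Gaussian with variance $1-\kappa_w^{-2}\in[1-\delta/4,1]$. Let a subscript $B$ denote truncation at $\pm B$, where $B=4/\delta$. Truncation is a contraction and $|t-t_B|\le t^2/(4B)$, so

$$
\|t-T_B\|_{L^2}\le\frac{\sqrt3\,\delta}{16}+\sqrt{1-\delta}\le1-\frac{3\delta}8 .
$$

By Cauchy–Schwarz, $\mathbb E[T_Bt]\ge\mathbb Et^2-\|t-T_B\|_{L^2}\ge\delta/8$. Dividing by $B$ gives the claim.

(iii) Put $\psi_w(x)=\Lambda_w(x)\,w^\top x$ and $\varphi(x)=\mathbb E[\operatorname{clip}(\delta T/4)\mid x]$. In $L^2(G_0)$ we have $\operatorname{sc}(w)=\langle\varphi,\psi_w\rangle$ and $\|\varphi\|\le1$.

Let $\Gamma$ be the Gram matrix of $(w,w')$. Under the Gaussian law in (3), the pair $(w^\top x,w'^\top x)$ has covariance $I_2-(I_2+\Gamma)^{-1}$, whose off-diagonal entry is $w^\top w'/\Delta$. Thus

$$
\langle\psi_w,\psi_{w'}\rangle=\frac{\kappa_w\kappa_{w'}\,w^\top w'}{\Delta^{3/2}}.\tag{4}
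$$

In particular, $\|\psi_w\|^2\le\|w\|\le3\rho$.

Set $s_1=s_0/4$ and $\alpha=2(s_1\rho)^{-2/3}$. Call $w,w'$ *separated* if the sine of their angle is at least $\alpha$. In that case $\Delta\ge\kappa_w^2\kappa_{w'}^2\alpha^2$, so (4) is at most $4/(\rho^2\alpha^3)=s_1^2/2$. If $w_1,\dots,w_J$ belong to the set in (iii) and are pairwise separated, then

$$
J^2s_1^2\le\Big\|\sum_i\psi_{w_i}\Big\|^2\le3\rho J+J^2s_1^2/2 .
$$

Hence $J\le6\rho/s_1^2$.

Take a maximal separated family. Every point of the set lies within $3\alpha\rho$ of one of the lines $\mathbb Rw_i$, and its projection onto that line has norm at most $3\rho$. Place centers along these segments at spacing $\alpha\rho$. The balls of radius $4\alpha\rho=8s_1^{-2/3}\rho^{1/3}$ around them cover the set.

(iv) We have $|\operatorname{sc}(w)-\operatorname{sc}(w')|\le\|\psi_w-\psi_{w'}\|$. By (4), the right side is a continuous function of the Gram matrix, and it vanishes when $w=w'$. The Gram matrices range over a compact set that does not depend on $d$. ∎

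## Appendix B. Proof of Theorem 1

We use a standard fact about least squares with centered jointly Gaussian data. With $N\ge p+2$ samples, $p$ regressors and residual variance $\sigma_0^2$, the expected excess prediction risk is $\sigma_0^2\,p/(N-p-1)$.

The centered source data are equivalent to $N=M(n-1)$ independent draws from $\mathcal N(0,C)$, and they are independent of the sample means. Write $\|z\|_{C_X}^2=z^\top C_Xz$. Since $N\ge2d+2$,

$$
\mathbb E\|\hat\beta-\beta\|_{C_X}^2\le\frac{2d\sigma_*^2}{N},\qquad
\mathbb E\|\hat\omega_P-\omega\|_{C_X}^2\le\frac{2d\sigma^2}{N}.\tag{5}
$$

The environment sample means are i.i.d. centered Gaussian vectors. For one such vector, define $F(\gamma)=\mathbb E(\bar Y-\gamma^\top\bar X)^2$.

Let $\bar Y^{(0)}$ be the mean of the unobserved target labels. OLSTar equals $\bar Y^{(0)}+\beta^\top(X-\bar X^{(0)})$ up to a centered error of variance $\sigma_*^2/n$. For any $\gamma$ computed from $\mathcal S$, it follows that

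$$
\tau^2\sigma_*^2\,\mathcal E(f_\gamma)\le3F(\gamma)+6\|\hat\beta-\beta\|_{C_X}^2+3\sigma_*^2/n.\tag{6}
$$

By (5) and Markov's inequality, the last two terms are within each of the claimed bounds. It remains to control $F(\gamma)$.

**Risk of SplitOracle:** We have $F(\omega)=\sigma^2/n$ and $\operatorname{Cov}(\bar X)\preceq(\tau^2+1/n)C_X$. Therefore

$$
\mathbb EF(\hat\omega_P)\le\frac{2\sigma^2}n+2\Big(\tau^2+\frac1n\Big)\frac{2d\sigma^2}N
\le8K\tau^2\sigma_*^2\,\frac{1+d/M}{n_\tau}=:F_0 .
$$

Markov's inequality gives the first bound.

**Risk of SplitSearch:** Conditionally on the centered data, $\hat F(\hat\omega_S)$ has the law of $F(\hat\omega_S)\chi_M^2/M$. Take $t=e^{-1}(2^{-d}\xi/3)^{2/M}$. By the Chernoff bound and a union bound, with probability at least $1-\xi/3$,

$$
\hat F(\hat\omega_S)\ge tF(\hat\omega_S)\quad\text{for all }S .
$$

Also, $\hat F(\hat\omega_P)\le3F_0/\xi$ with probability at least $1-\xi/3$. On both events, the selected vector $\hat\gamma$ satisfies

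$$
F(\hat\gamma)\le\frac{\hat F(\hat\gamma)}t\le\frac{\hat F(\hat\omega_P)}t\le\frac{27e}{\xi^3}\,4^{d/M}F_0 .
$$

**Risk of MeanOLS:** Apply the least squares fact to the $M$ sample means. For $M\ge2d+2$, it gives $\mathbb EF(\hat\gamma)\le2\min_\gamma F(\gamma)\le2\sigma^2/n$. Markov's inequality and (6) finish the proof. ∎

## Appendix C. Proof of Theorem 2

By passing to subsequences, we may assume that either $\tau\le1$ for all $d$ or $\tau>1$ for all $d$. The hypotheses give

$$
M=o(d),\qquad n_\tau^{M/2}\le2^{(1-\epsilon)d}.\tag{7}
$$

### C.1 The prior

Fix a constant $\rho>0$, to be chosen below. Let $h=\lceil d/2\rceil$, and draw $D$ uniformly among the $\binom dh\ge2^d/(d+1)$ sets of size $h$. Independently, put

$$
\theta=\theta^0+\eta,\qquad\theta^0=\rho h^{-1/2}\mathbf 1,
$$

where $\eta=0$ if $\tau\le1$, and $\eta\sim\mathcal N(0,I/(nd))$ if $\tau>1$.

Let $C$ be the covariance of $X\sim\mathcal N(0,I)$ and $Y=\theta^\top X+\zeta$, with independent $\zeta\sim\mathcal N(0,1)$. Take the SCM given by Lemma 5(i). Writing $\theta_P$ and $\theta_D$ for zero-padded restrictions, we have

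$$
L=I,\qquad\sigma_*=1,\qquad\omega=\theta_P,\qquad w=\theta_D .
$$

The event $\mathcal G=\{\|\eta\|\le2/\sqrt n\}$ has probability $1-e^{-\Omega(d)}$. On this event and for large $d$, we have $w\in\mathcal W_\rho$. The SCM then belongs to $\mathcal M_K$ with $K=1+9\rho^2$.

### C.2 The source data do not determine a short list of splits

**Lemma 7.** *If $\mathcal L$ is a list of at most $2^{\epsilon d/2}$ sets computed from $\mathcal S$, then $\mathbb P(D\in\mathcal L)\to0$.*

*Proof.* **Weak shifts ($\tau\le1$):** Here $C$ is fixed, and we work in the coordinates $(U,\zeta)$. The centered data are independent of the sample means, and their law does not depend on $D$.

Each sample mean has law $\mathcal N(0,(\tau^2+1/n)I-\tau^2vv^\top)$, where $v=(w,1)/\kappa_w$. Its density is at most $(1+n\tau^2)^{1/2}$ times that of $\mathcal N(0,(\tau^2+1/n)I)$, which does not depend on $D$. By (7),

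$$
\mathbb P(D\in\mathcal L)\le(1+n_\tau)^{M/2}\,2^{\epsilon d/2}\Big/\binom dh\le2^{-\epsilon d/2+o(d)} .
$$

**Strong shifts ($\tau>1$):** Let $\mathbf X\in\mathbb R^{M\times d}$ have as rows the vectors $x$ of the sources in (1). The source label means are $\tau y$, where $y=\mathbf X\theta_P$. Let $\mathbf Z$ collect the $nM$ deviations of the source samples $(X,Y)$ from their population means. Then $\mathcal S$ is a function of $(\mathbf Z,\mathbf X,y)$.

Define a second law $\mathbb Q$ with the same prior on $(D,\eta)$. Under $\mathbb Q$, the deviations $\mathbf Z$ are generated with $\theta^0$ in place of $\theta$, and $\mathbf X$ is standard Gaussian. They are independent of each other and of $(D,\eta)$. We keep $y=\mathbf X\theta_P$. The chain rule and $\Lambda_w\le\kappa_w$ give

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{nM}2\,\mathbb E\|\eta\|^2+M\,\mathbb E\log\kappa_w=O(M)=o(d).\tag{8}
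$$

Under $\mathbb Q$, the following two events hold with probability $1-e^{-\Omega(d)}$.

- The submatrix $\mathbf X_P$ has smallest singular value at least $\sqrt d/2$. Indeed, this value is at least $\sqrt{|P|}-\sqrt M-t$ except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- We have $\|y\|\le2\rho\sqrt d$. Indeed, $\|y\|^2/\|\theta_P\|^2\sim\chi_M^2$, and $\|\theta_P\|\le2\rho$ on $\mathcal G$.

Given $(D,\mathbf Z,\mathbf X)$, the vector $y$ is Gaussian with covariance $\mathbf X_P\mathbf X_P^\top/(nd)$. On the first event this covariance is at least $I/(4n)$, so the density of $y$ is at most $n^{M/2}$. The ball in the second event has volume at most $(8\pi e\rho^2d/M)^{M/2}\le e^{o(d)}$.

For each value of $(\mathbf Z,\mathbf X,y)$, at most $2^{\epsilon d/2}$ sets lie in $\mathcal L$. Summing over $D$ and integrating over this ball yields

$$
\mathbb Q(D\in\mathcal L)\le e^{-\Omega(d)}+e^{o(d)}\,n^{M/2}\,2^{\epsilon d/2}\Big/\binom dh=e^{-\Omega(d)} .
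$$

Finally, every event $E$ satisfies $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Together with (8), this proves the lemma. ∎

### C.3 A successful predictor determines a short list

Given $\mathcal S$, consider the guess

$$
T^0=\big((\theta^0)^\top\tilde X-\hat f(\tilde X)\big)/\tau .
$$

The target covariate law is $\mathcal N(\tau x,I)$. Hence this guess does not depend on $(D,\eta)$, even if the method is given that law.

It differs from $T$ in (2) by $\eta^\top\tilde X/\tau$. This difference is zero when $\tau\le1$, and has $L^2$ norm at most $\sqrt2\|\eta\|$ when $\tau>1$. On $\mathcal G$, the guess $T^0$ therefore satisfies

$$
\sqrt{\operatorname{err}(w)}\le\sqrt{\mathcal E(\hat f)}+o(1).\tag{9}
$$

Choose $\nu=\nu(\epsilon)>0$ so that a Hamming ball of radius $4\nu^2d$ in $\{0,1\}^d$ has at most $2^{\epsilon d/4}$ points. We now fix the remaining constants.

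- For part (a), put $\lambda=1-\delta$ and use Lemma 6(ii) and (iii) with $\delta/2$ in place of $\delta$. Choose $\rho$ so large that $\rho^2\ge32/\delta$ and $R\le\nu\rho/2$.
- For part (b), define $\rho$ by $K=1+9\rho^2$. By Lemma 6(i), we can choose $\lambda>0$ so that $\{w\in\mathcal W_\rho:\operatorname{err}(w)\le2\lambda\}$ has diameter at most $\nu\rho/2$.

In both cases, $\mathcal S$ determines a bounded number of balls of radius $\nu\rho/2$. By (9), for large $d$, one of them contains $w$ whenever $\mathcal G$ holds and $\mathcal E(\hat f)\le\lambda$. Then $\theta^0_D$ lies within $\nu\rho$ of its center.

Let $\mathcal L$ list all sets $D'$ of size $h$ for which $\theta^0_{D'}$ lies within $\nu\rho$ of some center. Two sets attached to the same center satisfy

$$
\rho^2|D'\triangle D''|/h=\|\theta^0_{D'}-\theta^0_{D''}\|^2\le4\nu^2\rho^2 .
$$

Thus $|\mathcal L|=O(2^{\epsilon d/4})$, and Lemma 7 gives $\mathbb P(\mathcal E(\hat f)\le\lambda\mid\mathcal G)\to0$. This probability is an average over SCMs in $\mathcal M_K$, so the infimum over the class also tends to zero. ∎

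## Appendix D. Proof of Theorem 4

From an LWE matrix we build a covariance matrix in which one split makes $w$ computationally indistinguishable from a continuous random vector of dimension $r$. No method can adapt to such a vector with only $r/4$ sources.

### D.1 Parameters and a perturbation bound

Take $k=\lceil d^{1/(100c_1)}\rceil$ in case (a), and $k=\lceil(\log_2n)^{2/c_0}\rceil$ in case (b). Let $q$ be a prime in $[nd^3,2nd^3]$, and put

$$
r=\Big\lfloor\frac d{10\log_2k}\Big\rfloor,\qquad\ell=\lceil2\log_2k\rceil+2,\qquad J=(k+r)\ell .
$$

For large $d$, both cases give

$$
(\log_2d)^2\le k\le\sqrt d\le r,\qquad M\le r/4,\qquad r+2J\le d .
$$

Let $\rho\ge4/\sqrt\delta$ be a constant to be chosen, and set $K=1+9\rho^2$.

For fixed $(L,\beta,\sigma_*)$ and any $w\in\mathbb R^d$, let $\mathbb P_w$ be the law of source data generated by (1). This makes sense whether or not $w$ comes from a split. We claim that

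$$
\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le\tau\sqrt{nM}\,\|w-w'\|.\tag{10}
$$

To see this, let $v$ and $v'$ be the unit vectors along $(w,1)$ and $(w',1)$. Generate the two environment means as $\tau(I-vv^\top)g$ and $\tau(I-v'v'^\top)g$, using the same standard Gaussian $g$. The expected conditional KL divergence of the source data is

$$
\tfrac12nM\tau^2\|vv^\top-v'v'^\top\|_F^2=nM\tau^2\sin^2\angle(v,v')\le nM\tau^2\|w-w'\|^2 .
$$

Convexity and Pinsker's inequality give (10).

### D.2 Encoding LWE in a split

Read $z\in\{0,1\}^J$ as the $\ell$-bit two's complement representation of a pair $(s,h)\in\mathbb Z^k\times\mathbb Z^r$. This representation is linear in $z$ and covers all entries of absolute value below $2k^2$. Given $A$, define $\mathbf G\in\mathbb R^{r\times J}$ by

$$
\mathbf Gz=\rho r^{-1/2}(As/q-h).
$$

Its columns $g_1,\dots,g_J$ have norm at most $4\rho k^2$. Put $g_0=\rho r^{-1/2}\mathbf 1$.

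Let $W\in\mathbb R^r$, $V,V'\in\mathbb R^J$ and $\zeta$ be independent standard Gaussians. Take as covariates the coordinates of $W$ and the $J$ pairs

$$
X_{j,0}=V_j,\qquad X_{j,1}=V_j-q^{-1}g_j^\top W-q^{-2}V'_j .
$$

Add independent standard Gaussian covariates to reach dimension $d$, and let

$$
Y=q\sum_{j=1}^JV_j+g_0^\top W+\zeta .
$$

This defines a positive definite covariance $C$ that depends only on $A$. Here $\sigma_*=1$, and $U$ consists of $(W,V,V')$ and the added covariates. We identify $\mathbb R^r$ with the $W$-coordinates of $\mathbb R^d$. For $u\in[0,q]^r$, define

$$
w_u=\rho r^{-1/2}(\mathbf 1+u/q),\qquad\text{so that }\rho\le\|w_u\|\le2\rho .
$$

**Lemma 8.** *Suppose that $u=As+e\bmod q$, with $\|s\|_\infty,\|e\|_\infty\le k$. Then some SCM with covariance $C$ has $\|w-w_u\|=O(d^{3/2}/q)$.*

*Proof.* Write $u=As+e-qh$ with $h\in\mathbb Z^r$. Then $\|h\|_\infty\le k^2+k+1<2k^2$, so some $z$ encodes $(s,h)$. Since $\mathbf Gz=\rho r^{-1/2}(u-e)/q$, we have $\|g_0+\mathbf Gz-w_u\|\le\rho k/q$.

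Let $P$ consist of the covariates $X_{j,z_j}$ for $1\le j\le J$, and take the SCM from Lemma 5(i). Consider

$$
H=Y-q\sum_jX_{j,z_j}=(g_0+\mathbf Gz)^\top W+q^{-1}z^\top V'+\zeta .
$$

Since $Y-H$ is linear in $X_P$, the noise $\varepsilon_Y$ is $H$ minus its $L^2$ projection onto $X_P$. The terms $V_j$ ensure that $\operatorname{Cov}(X_P)\succeq I$. Moreover,

$$
\operatorname{Cov}(X_{j,z_j},H)=-z_j\big(q^{-1}g_j^\top(g_0+\mathbf Gz)+q^{-3}\big)=O(k^2/q).
$$

The projection therefore has $L^2$ norm $O(k^2\sqrt J/q)=O(d^{3/2}/q)$. Comparing coefficients with $\varepsilon_Y=w^\top U+\zeta$ proves the lemma. ∎

### D.3 The distinguisher

Suppose that an efficient method does not fail at level $1-\delta$. Then there are $p>0$ and infinitely many $d$ such that $\mathbb P(\mathcal E\le1-\delta)\ge p$ for every SCM in $\mathcal M_K$. On input $(A,u)$, proceed as follows.

1. Construct $C$ from $A$, and draw $\mathcal S\sim\mathbb P_{w_u}$.
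2. Keeping $\mathcal S$ fixed, simulate $d$ independent target environments from (1) with $w=w_u$. In each one, run the method and evaluate $T$ at a fresh test point.
3. Accept if the average of $\operatorname{clip}(\delta T/4)\,w_u^\top x$ is at least $s_0/2$.

This takes time polynomial in $n$ and $d$, including sampling the Gaussian inputs to the required precision with negligible error. The guess $T$ is determined by $(A,\mathcal S)$. Each term in step 3 has variance at most one, so the average is $\operatorname{sc}(w_u)+o_{\mathbb P}(1)$.

**LWE input:** With probability at least $1-2(k+r)e^{-k/2}=1-o(1)$, the hypothesis of Lemma 8 holds. The resulting SCM has $w\in\mathcal W_\rho$, so it belongs to $\mathcal M_K$. By (2) and Lemma 6(ii), $\operatorname{sc}(w)\ge s_0$ with probability at least $p$ under $\mathbb P_w$.

Since $q\ge nd^3$, Equation (10) gives $\mathrm{TV}(\mathbb P_w,\mathbb P_{w_u})=o(1)$. Lemma 6(iv) gives $\operatorname{sc}(w_u)=\operatorname{sc}(w)+o(1)$. The acceptance probability is therefore at least $p-o(1)$.

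**Uniform input:** Add an independent uniform vector from $[0,1]^r$ to $u$, and call the result $u'$. Then $w'=w_{u'}$ is uniform on the cube $\rho r^{-1/2}[1,2]^r$ and independent of $A$. Also $\|w'-w_u\|\le\rho/q$. By (10) and Lemma 6(iv), it suffices to show that

$$
\mathbb P\big(\operatorname{sc}(w')\ge s_0/4\big)\to0\qquad\text{when }\mathcal S\sim\mathbb P_{w'}.\tag{11}
$$

Fix $A$. By (1), $\mathcal S$ is a function of the pairs $(x_m,w'^\top x_m)_{m\le M}$ and independent noise. Consider the reference law under which $w'\sim\mathcal N(0,\rho^2I_r/r)$ and the $x_m\sim G_0$ are all independent.

The density of the true law with respect to this reference is at most $19^r(3\rho)^{r/4}$. The first factor bounds the ratio of the priors, which is at most $(\sqrt{2\pi}\,e^2)^r$ on the cube. The second follows from $\Lambda_{w'}\le3\rho$ and $M\le r/4$.

Under the reference law, condition on the pairs and the noise. The projection of $w'$ onto the subspace of $\mathbb R^r$ orthogonal to all $x_m$ remains an isotropic centered Gaussian. Its dimension is $r-M\ge3r/4$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence any ball of radius $R\le\rho/2$ has conditional probability at most

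$$
\mathbb P\big(\chi^2_{r-M}\le rR^2/\rho^2\big)\le(2R/\rho)^{3r/4}.
$$

Apply this to the $N_0$ balls of Lemma 6(iii), for which $R=c_\delta\rho^{1/3}$. The probability in (11) is at most

$$
N_0\Big[19\,(3\rho)^{1/4}\,(2c_\delta\rho^{-2/3})^{3/4}\Big]^r .
$$

The bracket is a constant depending on $\delta$, multiplied by $\rho^{-1/4}$. Choose $\rho=\rho(\delta)$ so large that the bracket is at most $1/2$ and $R\le\rho/2$. This proves (11).

The distinguisher thus has advantage $p-o(1)$ for infinitely many $k$. In case (a), its size, $r$ and $q$ are polynomial in $k$. In case (b), they are polynomial in $n$, and hence eventually smaller than $n^{\log_2n}\le2^{k^{c_0}}$. Either conclusion contradicts the corresponding form of Assumption 2. ∎
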